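# Single-Task Pretraining and Polynomial-Size Prompts for In-Context Score Operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context score operator receives $n$ samples from an unseen distribution and returns its diffusion score. For tasks that are quasi-uniform on a common $d$-dimensional manifold, the known guarantee requires many training tasks and a prompt of length exponential in $d$. Its proof does not use quasi-uniformity, and we ask what this assumption is worth. We construct an operator that is pretrained on a single task. For every compactly supported base measure, it attains the minimax generation error over all quasi-uniform tasks, up to a dimension-free factor and a term that vanishes with the pretraining sample size. If the base measure satisfies a log-Sobolev inequality with constant $L$, then at noise-to-signal ratio $s$ it reaches error $\epsilon$ with a prompt of length polynomial in the metric entropy of the support. The degree is $\log(1/\epsilon)/\log(1+s/L)+O(1)$, and spheres show that this is optimal. In particular, prompts of length polynomial in $d$ suffice on every manifold with Ricci curvature at least $1/L$. In contrast, attention averages of the prompt need exponentially many examples, and without pretraining no operator can manage with polynomially many.

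## 1 Introduction

A diffusion model generates samples by following the scores of noisy versions of its target distribution [1]. In the in-context version of this problem, the target is called a task and is specified only by a prompt of $n$ samples. One pretrained operator must turn each prompt into the corresponding score. Pretraining data may be abundant, but prompts are short, so the dependence of the error on $n$ is the central issue.

Xu, Shen, Lu, Liao and Lai [2] formalized this problem for tasks on a common $d$-dimensional manifold in $\mathbb R^D$. They realized the Nadaraya–Watson score estimator by a transformer and bounded the error of the trained operator by a multiple of $Dn^{-2/(d+6)}$ plus statistical terms. One of those terms decays only as $K^{-1/2}$ in the number $K$ of training tasks. Even at a fixed noise level $\sigma$, their approximation bound requires $n\gg\sigma^{-d}$. They interpret these features as a curse of intrinsic dimension and a need for task diversity.

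Their model also assumes that every task is quasi-uniform, meaning that its density with respect to a common base measure is bounded above and below. They point out that their argument does not use this condition. The condition imposes no smoothness on the tasks and no finite-dimensional parametrization. It does, however, give pretraining something to learn. We therefore ask: *once the common base measure can be learned, how many tasks and how long a prompt are needed?*

In this work, we answer the question through the operation that adds noise to a sample of the base measure and then denoises it. Noise erases most of the differences between tasks, so the prompt only has to determine the leading eigencomponents of this operation. There may be exponentially many distinguishable regions on the manifold, and kernel regression needs examples from all of them. Under a log-Sobolev inequality, however, only polynomially many eigenvalues exceed any fixed threshold.

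Our main contributions are as follows:

- We construct an operator from samples of one arbitrary task, with no knowledge of the manifold. Up to a pretraining remainder, its generation error is within a dimension-free factor of the worst-case error left by unlimited pretraining (Theorem 1).
- We prove that polynomial-size prompts suffice at any fixed noise level when the base measure is a mixture of log-Sobolev measures. The error decays as $n^{-1/k}$, with $k$ of order $\log d$ (Theorem 2).
- We show that the degree of the polynomial is optimal up to an additive constant (Theorem 3). We also verify that the improvement requires pretraining (Proposition 1).

### 1.1 Related work

Besides [2], the closest result is that of Fu et al. [3]. They obtain the minimax total variation rate $\sqrt{\log n/n}$ for in-context generation over smooth task families with a latent parameter of fixed dimension. Shi et al. [4] show that a low-dimensional task space shortens the prompts needed for regression, and Raventós et al. [5] study task diversity in linear regression. Our task class is infinite-dimensional and has no smoothness. For a single smooth density on a manifold, the known rates have exponents of order $1/d$ [6, 7]. Gaussian-smoothed empirical measures converge at a parametric rate, with a constant exponential in the dimension [8]. We know of no earlier bound for the task class of [2] that is subexponential in $d$.

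Density ratios have been used to transfer diffusion models [9]. Our estimator belongs to the family of kernel mean matching [10] and spectral series methods [11]. Polynomial sample sizes through low-degree expansions go back to Linial, Mansour and Nisan [12]. Bizeul and Klartag [13] obtain them for Lipschitz regression under log-concave measures with a polynomial approximation property. We need neither log-concavity nor polynomial approximation.

Several tools are borrowed. Hypercontractivity along the heat flow appears in Kook and Vempala [14], following [15]. Its use to obtain mixing in doubly logarithmic time is due to Diaconis and Saloff-Coste [16], and Milman [17] combines it with trace estimates for diffusion generators. Our lower bound follows the semidefinite duality approach of Juditsky and Nemirovski [18]. We combine that approach with a bounded prior and the van Trees argument [19], which avoids a logarithmic loss.

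**Organization.** Section 2 describes the setting and Section 3 constructs the operator. Section 4 states the main results and outlines their proofs. Section 5 gives examples and lower bounds, and Section 6 discusses limitations. Complete proofs are in the appendices.

## 2 Problem Setup

### 2.1 Background on Diffusion Models

**Forward Process.** We use the schedule of [2]. For $\beta(t)=0.1+19.9t$, let
$$
x(t)=\alpha(t)x+\sigma(t)\varepsilon,\qquad \alpha(t)=e^{-\frac12\int_0^t\beta},\qquad \sigma^2(t)=1-\alpha^2(t),
$$
where $x\sim\rho$ and $\varepsilon$ is standard Gaussian. Time ranges over $[\delta,1]$, with $0<\delta\le1/2$. We write $S_\rho(\cdot,t)$ for the score of $x(t)$.

Put $s(t)=\sigma^2(t)/\alpha^2(t)$ and $s=s(\delta)$. Let $\rho^{(r)}$ be the convolution of $\rho$ with the Gaussian of covariance $rI$, so that $x(t)/\alpha(t)\sim\rho^{(s(t))}$. Let $\gamma_x$ be the Gaussian density with mean $x$ and covariance $sI$. Then $p_\rho=\int\gamma_x\,d\rho(x)$ is the density of $\rho^{(s)}$.

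**Score matching.** An in-context score operator $T$ is a measurable map from a prompt $\hat\rho=(x^{(1)},\dots,x^{(n)})\sim\rho^{\otimes n}$, a query and a time to $\mathbb R^D$. We can write it as $T=-(x(t)-\alpha G)/\sigma^2$, and we call $G$ its denoiser. For the true score, the denoiser is $G^*=\mathbb E[x\mid x(t)]$. The excess denoising score matching risk is
$$
\mathcal E_n(T,\rho)=\frac1{1-\delta}\int_\delta^1\mathbb E\,\|T(\hat\rho)(x(t),t)-S_\rho(x(t),t)\|^2\,dt,
$$
where the query is independent of the prompt. Its average over a meta-distribution $\mu$ of tasks is the generalization error studied in [2].

**Generation.** Suppose that $T(\hat\rho)=S_{\hat\nu}$ for a compactly supported probability measure $\hat\nu$. The exact reverse process of $\hat\nu$, stopped at $\delta$ and rescaled, has density $p_{\hat\nu}$. We call $\mathrm{KL}(p_\rho\|p_{\hat\nu})$ the generation error. By Lemma 7 in Appendix C,
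$$
\mathcal E_n(T,\rho)\le40\,\mathbb E\,\mathrm{KL}(p_\rho\|p_{\hat\nu}).\tag{1}
$$

### 2.2 In-Context Score Learning with a Common Base Measure

Let $\pi$ be a probability measure on a compact set $\mathcal M\subset\mathbb R^D$ of diameter $\Delta$. Fix $\Lambda>1$. The quasi-uniform tasks and their minimax score risk are
$$
\mathcal Q(\pi)=\Big\{f\pi:\ \Lambda^{-1}\le f\le\Lambda,\ \int f\,d\pi=1\Big\},\qquad
\mathcal R_n(\pi)=\inf_T\sup_{\rho\in\mathcal Q(\pi)}\mathcal E_n(T,\rho).
$$
The operators in this infimum may depend on $\pi$. In [2], $\pi$ is the uniform measure on a manifold.

We measure the size of the support by the metric entropy
$$
H=1+\log\mathcal N(\mathcal M,\sqrt s/2),
$$
where $\mathcal N$ is the Euclidean covering number. If $\mathcal N(\mathcal M,r)\le A_{\mathcal M}r^{-d}$ for $r\le1$, as in [2], then
$$
H\le1+\log A_{\mathcal M}+d\log(2/\sigma(\delta)).
$$
Throughout, $C$ and $c$ are positive constants depending only on $\Lambda$. In the upper bounds, $C$ grows at most polynomially in $\Lambda$.

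## 3 Methodology

**Population criterion.** Let $\mathcal H_\pi$ be the Hilbert space of functions on $\mathbb R^D$ with norm $\|g\|_\pi^2=\int g^2/p_\pi\,dy$. The kernel estimator approximates $p_\rho-p_\pi$ by the prompt average of $\gamma_x-p_\pi$. We instead average a learned feature $h_x\in\mathcal H_\pi$, chosen to balance variance against worst-case bias:
$$
\Gamma_n(\pi)=\min_h\left\{\frac1n\int\|h_x\|_\pi^2\,d\pi(x)+\sup_{|u|\le1}\Big\|\int u(x)(\gamma_x-p_\pi-h_x)\,d\pi(x)\Big\|_\pi^2\right\}.\tag{2}
$$
The objective is continuous and strongly convex on $L^2(\pi;\mathcal H_\pi)$, so it has a unique minimizer.

**Empirical criterion.** The learner does not know $\pi$. It has a bank of $B$ independent samples from one training task $\rho_0$. It pools the bank with the prompt and solves (2) for the empirical measure of the pool. This is a finite-dimensional convex problem, because its minimizer takes values in the span of the Gaussians centered at the pooled points.

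> **Algorithm 1: In-Context Score Operator from One Training Task**
>
> **Input:** a bank of $B$ samples, a prompt $x^{(1)},\dots,x^{(n)}$, and the numbers $\Lambda,\delta$.
>
> 1. Let $\hat\pi$ be the empirical measure of all $N=B+n$ points, and put $\hat p=p_{\hat\pi}$.
> 2. Let $\hat h$ be the minimizer defining $\Gamma_n(\hat\pi)$.
> 3. Set $g=\hat p+\frac1n\sum_{i=1}^n\hat h_{x^{(i)}}$.
> 4. Among probability measures $\nu=w\hat\pi$ with $\Lambda^{-4}\le w\le\Lambda^4$, let $\hat\nu=\hat w\hat\pi$ minimize $\|p_\nu-g\|_{\hat\pi}$.
> 5. **Return** $\widehat T(\hat\rho)=S_{\hat\nu}$.

If $z_1,\dots,z_N$ are the pooled points, the resulting denoiser is
$$
\widehat G=\sum_{i=1}^N\operatorname{softmax}_i\left(\log\hat w(z_i)-\frac{\|x(t)-\alpha(t)z_i\|^2}{2\sigma^2(t)}\right)z_i .
$$
The query thus attends to the stored bank as well as the prompt, and the prompt selects a bounded attention bias.

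## 4 Theoretical results

### 4.1 Understanding the Criterion: From Covering Numbers to Eigenvalues

Let $X\sim\pi$ and $Y=X+\sqrt s\,\varepsilon$. Define
$$
P:L^2(\pi)\to L^2(p_\pi),\qquad Pu(y)=\mathbb E[u(X)\mid Y=y].
$$
Then $P^*P$ is the Markov operator that adds noise and resamples from the posterior. Denote its eigenvalues by $1=\lambda_0\ge\lambda_1\ge\cdots$, padded with zeros if necessary. The covering argument of [2], recalled in Lemma 5, bounds its trace:
$$
\tau:=\sum_{j\ge0}\lambda_j=\int\|\gamma_x\|_\pi^2\,d\pi(x)\le e^H.
$$

The centered operator $\bar Pu=\int u(x)(\gamma_x-p_\pi)\,d\pi(x)$ maps into $\mathcal H_\pi$ and satisfies $\|\bar Pu\|_\pi^2=\operatorname{Var}(Pu(Y))$. Its squared singular values are therefore $\lambda_1,\lambda_2,\dots$. In (2), let $h_x$ be the projection of $\gamma_x-p_\pi$ onto the first $n$ left singular vectors. The first term is then $\frac1n\sum_{j=1}^n\lambda_j$, and the second is at most $\lambda_{n+1}$. Alternatively, take $h_x=\gamma_x-p_\pi$. These two choices give
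$$
\Gamma_n(\pi)\le\frac2n\sum_{j=1}^n\lambda_j,\qquad \Gamma_n(\pi)\le\frac\tau n.\tag{3}
$$
The kernel estimator pays for the whole trace, whereas the learned feature pays only for the first $n$ eigenvalues.

We say that a measure $\nu$ satisfies $\mathrm{LSI}(L)$ if $\operatorname{Ent}_\nu(g^2)\le2L\int\|\nabla g\|^2d\nu$ for all smooth bounded Lipschitz functions $g$ on $\mathbb R^D$.

**Lemma 1 (Trace of the iterated operator).** *Let $\pi$ be a mixture of $m$ probability measures on $\mathcal M$, each satisfying $\mathrm{LSI}(L)$. Put $\theta=L/(L+s)$. Then, for every integer $k\ge1$,*
$$
\sum_{j\ge0}\lambda_j^k\le m\exp\big(2H\theta^{k-1}\big).
$$

Thus the bound on the logarithm of the trace decays geometrically to $\log m$. The proof is in Appendix B.1.

### 4.2 Generalization Error Analysis

**Assumption 1 (Common base measure).** The training task $\rho_0$ and the test task $\rho$ belong to $\mathcal Q(\pi)$. The bank and the prompt are independent.

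**Assumption 2 (Log-Sobolev components).** The measure $\pi$ is a mixture of $m$ probability measures on $\mathcal M$, each satisfying $\mathrm{LSI}(L)$. Their weights and positions are arbitrary.

Define the pretraining remainder
$$
r_B=\frac{e^H}{B}\Big(\frac{\Delta^2}{s}+\log(eB)\Big).
$$

**Theorem 1 (One training task suffices).** *Under Assumption 1, for all $n,B\ge1$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal E_n(\widehat T,\rho)\le40\,\mathbb E\,\mathrm{KL}(p_\rho\|p_{\hat\nu})\le C\big(\Gamma_n(\pi)+r_B\big).\tag{4}
$$
*Conversely, for every $\pi$ and $n$ there is a meta-distribution $\mu$ on $\mathcal Q(\pi)$ such that every density $\tilde p$ computed from the prompt, even with knowledge of $\pi$ and $\mu$, satisfies*
$$
\mathbb E_{\rho\sim\mu}\,\mathbb E\,\mathrm{KL}(p_\rho\|\tilde p)\ge c\,\Gamma_n(\pi).
$$
*If $\pi$ satisfies $\mathrm{LSI}(L)$, then also $\mathbb E_{\rho\sim\mu}\,\mathcal E_n(T,\rho)\ge c\,\Gamma_n(\pi)/(1+L)$ for every operator $T$.*

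**Theorem 2 (Polynomial-size prompts suffice).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal E_n(\widehat T,\rho)\le C\Big(\frac mn\Big)^{1/k}+Cr_B,\qquad k=1+\left\lceil\frac{\log H}{\log(1+s/L)}\right\rceil.
$$
*The same bound holds for the expected generation error. Both errors are at most $\epsilon\in(0,1)$ once $r_B\le\epsilon/C$ and*
$$
n\ge m\,(C/\epsilon)^2\,H^{\log(C/\epsilon)/\log(1+s/L)}.\tag{5}
$$

These theorems have three consequences.

1. **The prompt need not be exponential in the intrinsic dimension.** Fix $s,L,\Lambda$ and $\epsilon$. The length (5) is polynomial in the logarithm of the covering number, while the bound of [2] is proportional to the covering number itself. The ambient dimension does not appear.
2. **Task diversity is unnecessary in the worst case over this class.** No collection of independent training tasks is more informative than $\mu$ itself. By Theorem 1, one well-sampled task gives the same worst-case generation error up to a constant. More tasks can still help for a particular structured $\mu$.
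3. **The operator adapts to the geometry.** Algorithm 1 does not use $\mathcal M$, $d$, $L$ or $m$.

### 4.3 Proof Outline

List the pooled points $z=(z_1,\dots,z_N)$ in uniformly random order. Let $J$ be the set of positions occupied by the prompt. Define
$$
p^*=\mathbb E\Big[\frac1n\sum_{i\in J}\gamma_{z_i}\,\Big|\,z\Big],\qquad
\Omega=\Big\{y:\ \hat p(y)\ge\frac{p_\pi(y)}{2\Lambda}\Big\}.
$$
The generation error is the integral of $p_\rho\log(p_\rho/p_{\hat\nu})-p_\rho+p_{\hat\nu}$. This integrand is at most $(p_\rho-p_{\hat\nu})^2/p_{\hat\nu}$. Since $\Lambda^{-4}\hat p\le p_{\hat\nu}\le\Lambda^4\hat p$, it is also at most $Cp_\pi\log(ep_\pi/\hat p)$ on $\Omega^c$. Using the first bound on $\Omega$ and the second on $\Omega^c$, we obtain
$$
\mathrm{KL}(p_\rho\|p_{\hat\nu})\le C\Big(\underbrace{\|p_{\hat\nu}-p^*\|_{\hat\pi}^2}_{\mathrm I}+\underbrace{\|p^*-p_\rho\|_\pi^2}_{\mathrm{II}}+\underbrace{\int_{\Omega^c}p_\pi\log\frac{ep_\pi}{\hat p}}_{\mathrm{III}}\Big).\tag{6}
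$$

**Prompt error I.** Conditionally on the pool, the prompt is a weighted sample without replacement. Its error is controlled by the empirical criterion, which we then compare with the population criterion.

**Lemma 2 (Prompt error).** *Under Assumption 1, $\mathbb E[\mathrm I\mid z]\le C\Gamma_n(\hat\pi)$ and $\mathbb E\,\Gamma_n(\hat\pi)\le C\Gamma_n(\pi)+C\tau/N$.*

**Bank errors II and III.** These terms involve the full trace, divided by the bank size.

**Lemma 3 (Bank errors).** *Under Assumption 1, $\mathbb E[\mathrm{II}]\le C\tau/B$ and $\mathbb E[\mathrm{III}]\le Cr_B$.*

**Lower bound.** Call a finite family of measurable functions $u_1,\dots,u_\ell$ *admissible* if
$$
\Big\|\sum_i a_iu_i\Big\|_{L^2(\pi)}\le\|a\|\quad\text{for all }a\in\mathbb R^\ell,\qquad \sum_i u_i(x)^2\le n\quad\text{for all }x\in\mathcal M.
$$
Its *value* is $\mathcal V=\frac1n\sum_i\|\bar Pu_i\|_\pi^2$.

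**Lemma 4 (Hard meta-distributions).** *(i) Some admissible family has value at least $\Gamma_n(\pi)/2$. (ii) For every admissible family, there is a meta-distribution for which both lower bounds in Theorem 1 hold with $\mathcal V$ in place of $\Gamma_n(\pi)$.*

Theorem 1 follows from (6) and Lemmas 2–4. Theorem 2 then follows from (3) and Lemma 1. The details are in Appendices B.2–B.5.

## 5 Examples and lower bounds

### 5.1 Manifolds with Positive Ricci Curvature

Let $\pi$ be uniform on a closed connected $d$-manifold with Ricci curvature at least $1/L$, isometrically embedded in any $\mathbb R^D$. The Bakry–Émery criterion gives $\mathrm{LSI}(L)$ [20]. Myers' theorem bounds the geodesic diameter by $\sqrt{10dL}$. The Bishop–Gromov volume comparison then gives
$$
H=O\big(d\log(2+dL/s)\big).
$$
Hence (5) is polynomial in $d$, uniformly over all such manifolds and embeddings. The same conclusion holds for their images under maps with bounded Lipschitz constant, and for mixtures of polynomially many such images.

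### 5.2 Spheres

The uniform measure $\pi_d$ on the sphere of radius $\sqrt{Ld}$ in $\mathbb R^{d+1}$ satisfies $\mathrm{LSI}(L)$ [20, Section 5.7]. It shows that the exponent in (5) is optimal.

**Theorem 3 (Optimal degree).** *Fix $\delta,\Lambda$ and $L$. Let $n_d(\epsilon)$ be the least $n\ge1$ with $\mathcal R_n(\pi_d)\le\epsilon$. There is $C'=C'(\delta,\Lambda,L)$ such that, for all $\epsilon\in(0,1)$,*
$$
\limsup_{d\to\infty}\left|\frac{\log n_d(\epsilon)}{\log d}-\frac{\log(1/\epsilon)}{\log(1+s/L)}\right|\le C'.
$$

### 5.3 Operators without the Base Measure

The polynomial bound cannot be obtained by a better analysis of the kernel estimator, or by any operator chosen independently of $\pi$.

**Proposition 1 (Pretraining is needed).** *There is an absolute constant $c_0>0$ such that the following hold for all large $d$.*

*(a) Let $L=1$. If the denoiser of $T$ always lies in the convex hull of the prompt, then $\mathcal E_n(T,\pi_d)\ge c_0d$ for $n\le e^{c_0d}$.*

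*(b) Let $D=d+1+d^3$ and $n\le d^{c_0\log d}$. For every operator $T$, there is a measure $\pi$ on a compact smooth $d$-manifold in $\mathbb R^D$ that satisfies $\mathrm{LSI}(17)$, has $H=O(d\log(2+d/s))$, and gives $\mathcal E_n(T,\pi)\ge\sqrt d$.*

Part (a) covers the Nadaraya–Watson estimator and every softmax average of the prompt points, whatever its attention scores.

## 6 Conclusion

Quasi-uniformity lets the exponential cost of learning the geometry be paid once, during pretraining on one task. Under a log-Sobolev inequality, each new task then needs only a polynomial-size prompt, and we determined the optimal degree up to an additive constant.

The results have several limitations. They assume a known bound $\Lambda$ common to all tasks, whereas [2] allows task-dependent constants. The degree grows like $L/s$ as the noise decreases, which Theorem 3 shows to be unavoidable. The bank in our upper bound is exponential in $d$, while Proposition 1(b), applied to all $B+n$ samples, only forces it to be superpolynomial. Finally, the guarantees are statistical. We do not claim that Algorithm 1 is efficient or that gradient training of a transformer finds it.

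## A Notation Table

| Notation | Meaning |
|---|---|
| $\pi,\ \rho_0,\ \rho$ | Base measure, training task, test task |
| $n,\ B,\ N$ | Sizes of the prompt, the bank and the pool |
| $s$ | Noise-to-signal ratio at time $\delta$ |
| $p_\nu$ | Density of $\nu$ after adding noise of variance $s$ |
| $\hat\pi,\ \hat p$ | Empirical measure of the pool and its smoothed density |
| $H,\ \Delta$ | Metric entropy and diameter of $\mathcal M$ |
| $\lambda_j,\ \tau$ | Eigenvalues and trace of $P^*P$ |
| $\Gamma_n$ | Bias–variance criterion (2) |

## B Proofs for Sections 4 and 5

### B.1 Proof of Lemma 1: Trace of the Iterated Operator

First let $m=1$. The operator $P$ has kernel $q_x=\gamma_x/p_\pi$, which is a probability density with respect to $p_\pi$. Let $O=\cdots PP^*$ be the alternating product with $k-1$ factors, the rightmost being $P^*$. The singular values of $OP$ are $\lambda_j^{k/2}$, so
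$$
\sum_j\lambda_j^k=\|OP\|_{\mathrm{HS}}^2=\int\|Oq_x\|_2^2\,d\pi(x).
$$
Put $a=\theta^{k-1}\le1$. Applying Lemma 6 to each factor gives $\|Oq_x\|_2\le\|q_x\|_{1+a}$. Jensen's inequality for the probability density $q_xp_\pi$ gives $\int q_x^{1+a}p_\pi\le\|q_x\|_2^{2a}$. Since $2a/(1+a)\le1$, a second application of Jensen's inequality yields
$$
\sum_j\lambda_j^k\le\int\big(\|q_x\|_2^2\big)^{2a/(1+a)}d\pi(x)\le\tau^{2a/(1+a)}\le e^{2aH}.
$$

Now let $\pi=\sum_{i=1}^m\omega_i\pi_i$, and let $P_i$ be the operator associated with $\pi_i$. The map $u\mapsto(\sqrt{\omega_i}\,u)_i$ defines isometries
$$
E:L^2(\pi)\to\bigoplus_iL^2(\pi_i),\qquad E':L^2(p_\pi)\to\bigoplus_iL^2(p_{\pi_i}).
$$
Conditioning on the component gives $\langle g,Pu\rangle=\sum_i\omega_i\langle g,P_iu\rangle$. Hence $P=E'^*(\bigoplus_iP_i)E$, and the singular values of $P$ are dominated by those of the direct sum. Lemma 5 applies to every $\pi_i$, so we may sum the bound above over the components. ∎

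### B.2 Prompt Error I

**The conditional law of the prompt.** Let $f=d\rho/d\rho_0\in[\Lambda^{-2},\Lambda^2]$ and $f_i=f(z_i)$. Given $z$, the probability of an $n$-element set $J$ is proportional to $\prod_{i\in J}f_i$. This is rejective sampling [21]. Write $\mathbb P_z$ for this law and $a_i=\mathbb P_z(i\in J)$. Exchanging two distinct positions gives
$$
f_j\,\mathbb P_z(i\in J,\,j\notin J)=f_i\,\mathbb P_z(j\in J,\,i\notin J).\tag{7}
$$
Consequently $a_i\le\Lambda^4a_j$, and $a_i=a_j$ when $z_i=z_j$. Since $\sum_i a_i=n$, the weights $w(z_i)=Na_i/n$ lie in $[\Lambda^{-4},\Lambda^4]$ and have mean one. Thus $p^*=p_{w\hat\pi}$ belongs to the convex set onto which Step 4 projects. It follows that $\mathrm I\le\|g-p^*\|_{\hat\pi}^2$.

Fix $i\ne j$, and let $e_l$ be the elementary symmetric polynomials in the remaining numbers $f_1,\dots,f_N$. Newton's inequality $e_{n-2}e_n\le e_{n-1}^2$ gives
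$$
\mathbb P_z(i,j\in J)\,\mathbb P_z(i,j\notin J)\le\mathbb P_z(i\in J,\,j\notin J)\,\mathbb P_z(j\in J,\,i\notin J).
$$
The covariance matrix of the indicators $\mathbf 1_{i\in J}$ therefore has nonpositive off-diagonal entries. Its rows sum to zero because $|J|=n$. By diagonal dominance, it is at most $2\operatorname{diag}(a_i)$.

The feature $\hat h$ is determined by $z$, and $p^*=\hat p+\int w(\gamma_x-\hat p)\,d\hat\pi$. The bias–variance decomposition now gives
$$
\mathbb E[\mathrm I\mid z]\le\frac2n\int w\|\hat h_x\|_{\hat\pi}^2\,d\hat\pi+\Big\|\int w\,(\gamma_x-\hat p-\hat h_x)\,d\hat\pi\Big\|_{\hat\pi}^2\le2\Lambda^8\,\Gamma_n(\hat\pi).
$$

**The region missed by the pool.** Before shuffling, the pooled points are independent and their laws belong to $\mathcal Q(\pi)$. Hence $\mathbb E\hat p\ge p_\pi/\Lambda$ and $\mathbb E\|\hat p-\mathbb E\hat p\|_\pi^2\le\Lambda\tau/N$. On $\Omega^c$ we have $\mathbb E\hat p-\hat p\ge p_\pi/(2\Lambda)$. Therefore
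$$
\mathbb E\int_{\Omega^c}p_\pi\le\frac{4\Lambda^3\tau}N.\tag{8}
$$

**Comparison of the two criteria.** Let $h$ be the minimizer for $\Gamma_n(\pi)$, and put $R_x=\gamma_x-p_\pi-h_x$. By (3), $\int\|h_x\|_\pi^2d\pi\le\tau$, so $\int\|R_x\|_\pi^2d\pi\le4\tau$. Define
$$
b(\nu)=\sup_{|u|\le1}\Big\|\int uR_x\,d\nu\Big\|_\pi=\sup_{\|v\|_\pi\le1}\int|\langle v,R_x\rangle_\pi|\,d\nu.
$$
For fixed $v$, the expectation of the last integral with $\nu=\hat\pi$ is at most $\Lambda b(\pi)$. By Lemma 8,
$$
\mathbb E\,b(\hat\pi)^2\le2\Lambda^2b(\pi)^2+C\tau/N.\tag{9}
$$

In the definition of $\Gamma_n(\hat\pi)$, use the candidate $h'_x=\mathbf 1_\Omega\,(h_x-\int h\,d\hat\pi)$. For $|u|\le1$, consider the function $\int u(\gamma_x-\hat p-h'_x)\,d\hat\pi$. On $\Omega$ it equals $\int(u-\int u\,d\hat\pi)R_x\,d\hat\pi$. On $\Omega^c$ its absolute value is at most $2\hat p$. Since $1/\hat p\le2\Lambda/p_\pi$ on $\Omega$ and $\hat p\le p_\pi$ on $\Omega^c$,
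$$
\Gamma_n(\hat\pi)\le\frac{2\Lambda}n\int\|h_x\|_\pi^2\,d\hat\pi+8\Lambda\,b(\hat\pi)^2+4\int_{\Omega^c}p_\pi.
$$
Taking expectations and using (8) and (9) proves Lemma 2. ∎

### B.3 Bank Errors II and III

Keep the notation of Appendix B.2, and put
$$
V=\frac1n\sum_{i\in J}(\gamma_{z_i}-p_\rho),\qquad F=\frac1B\sum_{i\notin J}f_i,\qquad W=\frac1B\sum_{i\notin J}f_i(\gamma_{z_i}-p_\rho).
$$
Multiply (7) by $\gamma_{z_i}-p_\rho$, sum over $i\ne j$, and divide by $nB$. This gives $\mathbb E[FV\mid z]=\mathbb E[W\mid z]$. Hence
$$
p^*-p_\rho=\mathbb E[V\mid z]=\mathbb E[W+(1-F)V\mid z].
$$
Unconditionally, $W$ is an average of $B$ independent centered vectors, and $\mathbb E\|W\|_\pi^2\le\Lambda^3\tau/B$. The variable $F$ has mean one and variance at most $\Lambda^2/B$. It is independent of $V$, and $\mathbb E\|V\|_\pi^2\le\Lambda\tau$. Jensen's inequality gives $\mathbb E[\mathrm{II}]\le4\Lambda^3\tau/B$.

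For term III, joint convexity of $(a,b)\mapsto a^2/b$ and the Gaussian identity (11) below give $\int p_\pi^2/\hat p\le e^{\Delta^2/s}$. Apply $\log a\le\log A+a/A$ with $a=p_\pi/\hat p$ and $A=Ne^{\Delta^2/s}$. We obtain
$$
\mathrm{III}\le\Big(\log(eN)+\frac{\Delta^2}s\Big)\int_{\Omega^c}p_\pi+\frac1N.
$$
Now use (8), $\tau\le e^H$ and $\log(eN)/N\le\log(eB)/B$. This proves Lemma 3. ∎

### B.4 Proof of Lemma 4: Hard Meta-Distributions

**Duality.** We may assume $\Gamma_n(\pi)>0$. Take a finite measurable partition of $\mathcal M$ into cells of masses $\pi_l>0$. Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto functions constant on cells. Since $\bar P$ is Hilbert–Schmidt, we may choose the partition so that
$$
\|\bar P(I-\Pi)\|_{\mathrm{HS}}^2\le n\Gamma_n(\pi)/2.
$$
Let $Q$ be the restriction of $\bar P$ to the range of $\Pi$. In the orthonormal basis of normalized cell indicators, semidefinite duality gives
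$$
\max_{\substack{0\preceq\Sigma\preceq I\\ \Sigma_{ll}\le n\pi_l}}\frac1n\operatorname{tr}(Q^*Q\Sigma)
=\min_{\substack{Z\succeq0,\ \omega\ge0\\ Q^*Q\preceq Z+\operatorname{diag}\omega}}\Big\{\frac1n\operatorname{tr}Z+\sum_l\pi_l\omega_l\Big\}.
$$
Strong duality holds because a small multiple of $I$ is strictly feasible on the left. Call the common value $\mathcal V$. Writing an optimal $\Sigma$ as $\sum_i u_i\otimes u_i$ produces an admissible family of value $\mathcal V$.

For an optimal pair $(Z,\omega)$, the constraint says that the map $(Z^{1/2}u,(\operatorname{diag}\omega)^{1/2}u)\mapsto Qu$ is a contraction. Hence $Q=U_1Z^{1/2}+U_2(\operatorname{diag}\omega)^{1/2}$ for contractions $U_1,U_2$. Let $h$ be the kernel of the Hilbert–Schmidt operator $U_1Z^{1/2}\Pi+\bar P(I-\Pi)$. The first term in (2) is at most $\frac1n\operatorname{tr}Z+\Gamma_n(\pi)/2$. The second term is
$$
\sup_{|u|\le1}\|U_2(\operatorname{diag}\omega)^{1/2}\Pi u\|_\pi^2\le\sum_l\pi_l\omega_l.
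$$
Thus $\Gamma_n(\pi)\le\mathcal V+\Gamma_n(\pi)/2$, which proves (i).

**The meta-distribution.** Fix an admissible family. Put $v(x)=\frac1n\sum_i u_i(x)^2\le1$ and $\eta=(1-\Lambda^{-1})/4$. For a standard Gaussian vector $\xi\in\mathbb R^\ell$, define
$$
\phi_\xi=e^{v/2}\sin\Big(n^{-1/2}\sum_i\xi_iu_i\Big),\qquad f_\xi=1+\eta\Big(\phi_\xi-\int\phi_\xi\,d\pi\Big).
$$
Since $|f_\xi-1|\le2\sqrt e\,\eta\le1-\Lambda^{-1}$, the task $\rho=f_\xi\pi$ belongs to $\mathcal Q(\pi)$. Let $\mu$ be its law. A centered Gaussian of variance $v$ has expected cosine $e^{-v/2}$, so $\mathbb E\,\partial_{\xi_i}\phi_\xi=n^{-1/2}u_i$. Also $p_\rho=p_\pi+\eta\bar P\phi_\xi$.

Let $W=-\xi+\sum_{j=1}^n\nabla_\xi\log f_\xi(x^{(j)})$ be the gradient in $\xi$ of the logarithm of the joint density of $\xi$ and the prompt. For $a\in\mathbb R^\ell$, admissibility gives
$$
\mathbb E\langle a,W\rangle^2=\|a\|^2+n\,\mathbb E\int\frac{\langle a,\nabla_\xi f_\xi\rangle^2}{f_\xi}\,d\pi\le(1+\Lambda e\eta^2)\|a\|^2\le(1+\Lambda)\|a\|^2.
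$$
Let $\bar\rho=\mathbb E[\rho\mid\hat\rho]$, which also belongs to $\mathcal Q(\pi)$. Integration by parts in $\xi_i$ yields
$$
\mathbb E[(p_{\bar\rho}-p_\rho)W_i]=\mathbb E\,\partial_{\xi_i}p_\rho=\eta n^{-1/2}\bar Pu_i.
$$
Bessel's inequality, applied in each coordinate of $\mathcal H_\pi$, now gives
$$
\mathbb E\|p_{\bar\rho}-p_\rho\|_\pi^2\ge\frac{\eta^2\mathcal V}{1+\Lambda}.
$$
The density $p_{\bar\rho}$ minimizes the expected generation error among all functions of the prompt. Moreover,
$$
\mathrm{KL}(p_\rho\|p_{\bar\rho})\ge\int\big(\sqrt{p_\rho}-\sqrt{p_{\bar\rho}}\big)^2\ge\frac{\|p_\rho-p_{\bar\rho}\|_\pi^2}{4\Lambda}.
$$
This proves the lower bound for the generation error.

**The score error.** Given the prompt, the clean query has law $\bar\rho$. The optimal operator for $\mu$ is therefore $S_{\bar\rho}$. If $\pi$ satisfies $\mathrm{LSI}(L)$, then $\pi^{(r)}$ satisfies $\mathrm{LSI}(L+r)$ [23]. It hence satisfies the Poincaré inequality with constant $L+r$.

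Put $\psi=d\rho^{(r)}/d\bar\rho^{(r)}\in[\Lambda^{-2},\Lambda^2]$ and $\mathcal K(r)=\mathrm{KL}(\rho^{(r)}\|\bar\rho^{(r)})$. By Lemma 7,
$$
\mathcal K(r)\le\operatorname{Var}_{\bar\rho^{(r)}}\psi\le\Lambda(L+r)\int\|\nabla\psi\|^2d\pi^{(r)}\le-2\Lambda^6(L+r)\,\mathcal K'(r).
$$
For our schedule, $s\le12$ and $s(1)\ge s+1$. Integrating over $[s,s+1]$ gives $\mathcal K(s)-\mathcal K(s(1))\ge c\,\mathcal K(s)/(1+L)$. The second identity of Lemma 7 and $\beta\le20$ complete the proof of (ii). ∎

### B.5 Proofs of Theorems 1 and 2

The upper bound (4) follows from (1), (6) and Lemmas 2 and 3, since $\tau\le e^H$. Lemma 4 gives the lower bounds. This proves Theorem 1.

The integer $k$ in Theorem 2 satisfies $H\theta^{k-1}\le1$. By (3), the power mean inequality and Lemma 1,
$$
\Gamma_n(\pi)\le2\Big(\frac1n\sum_{j=1}^n\lambda_j^k\Big)^{1/k}\le2e^2\Big(\frac mn\Big)^{1/k}.
$$
Substitute this in (4). Since $k\le2+\log H/\log(1+s/L)$, condition (5) implies $n\ge m(C/\epsilon)^k$. This proves Theorem 2. ∎

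### B.6 Proof of Theorem 3

**Upper bound.** Take $\rho_0=\pi_d$ and average $\widehat T$ over the bank. By Jensen's inequality, this does not increase the risk. Letting $B\to\infty$ in Theorem 2 gives $\mathcal R_n(\pi_d)\le Cn^{-1/k}$. Since $H=O(d\log d)$ for fixed $s$ and $L$,
$$
\limsup_{d\to\infty}\frac{\log n_d(\epsilon)}{\log d}\le\frac{\log(C/\epsilon)}{\log(1+s/L)}.
$$

**Lower bound.** Let $\phi$ be a homogeneous harmonic polynomial of degree $j\ge1$ with $\|\phi\|_{L^2(\pi_d)}=1$. Let $X\sim\pi_d$ and $Y=X+\sqrt r\,\varepsilon$. Harmonicity gives $\mathbb E[\phi(Y)\mid X]=\phi(X)$, so $\mathbb E\,\phi(X)\phi(Y)=1$. Rotation invariance gives $\mathbb E\,\phi(Y)^2=\mathbb E\|Y\|^{2j}/(Ld)^j$. Expanding $\|Y\|^2$ and using Minkowski's inequality, we have
$$
\big(\mathbb E\|Y\|^{2j}\big)^{1/j}\le Ld+2\sqrt{rLdj}+r(d+2j).
$$
Since $\phi(X)$ has mean zero, the Cauchy–Schwarz inequality yields
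$$
\operatorname{Var}\big(\mathbb E[\phi(X)\mid Y]\big)\ge\kappa_j(r):=\Big(1+\frac rL+2\sqrt{\frac{rj}{Ld}}+\frac{2rj}{Ld}\Big)^{-j}.\tag{10}
$$

Let $\phi_1,\dots,\phi_\ell$ be an orthonormal basis of these polynomials. Multilinear monomials are harmonic, so $\ell\ge\binom dj$. Rotation invariance gives $\sum_i\phi_i^2=\ell$ on the sphere. For $n\le\ell$, the family $u_i=\sqrt{n/\ell}\,\phi_i$ is therefore admissible and has value at least $\kappa_j(s)$. By Lemma 4(ii),
$$
\mathcal R_n(\pi_d)\ge\frac{c\,\kappa_j(s)}{1+L}\qquad\text{for all }n\le\binom dj.
$$
For fixed $j$, we have $\kappa_j(s)\to(1+s/L)^{-j}$ as $d\to\infty$. Thus $\liminf_d\log n_d(\epsilon)/\log d\ge j$ whenever $c(1+s/L)^{-j}>(1+L)\epsilon$. Take the largest such $j$, or use the trivial bound zero if there is none. ∎

### B.7 Proof of Proposition 1

Throughout, $L=1$ and $r=s(t)$, which is bounded by the absolute constant $s(1)$. The squared score error equals $\alpha^2\sigma^{-4}\|G-G^*\|^2$, which is at least $\|G-G^*\|^2/(1+r)$. It therefore suffices to bound the denoiser error.

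**(a)** Let $Y=X+\sqrt r\,\varepsilon$ be the rescaled query. Then $\mathbb E\langle G^*,Y\rangle=d$ and $\mathbb E\|Y\|^2\le2(1+r)d$. Given $Y$, each $\langle x^{(i)},Y\rangle$ is centered and sub-Gaussian with variance proxy $\|Y\|^2$. Hence
$$
\mathbb E\langle G,Y\rangle\le\mathbb E\max_i\langle x^{(i)},Y\rangle\le\sqrt{2\log n}\;\mathbb E\|Y\|.
$$
The Cauchy–Schwarz inequality gives
$$
\big(\mathbb E\|G-G^*\|^2\big)^{1/2}\ge\sqrt{d/(2+2r)}-\sqrt{2\log n},
$$
which proves the claim.

**(b)** Let $j=\lfloor c_1\log d\rfloor$ for a small absolute constant $c_1>0$, and put $a=\sqrt d/j$. With the basis of Appendix B.6, the vector $\psi=\ell^{-1/2}(\phi_1,\dots,\phi_\ell)$ has norm one on the sphere. For $c_0$ small enough, $n\le\ell/2$. Let $\Xi$ be a $d^3\times\ell$ matrix of independent centered Gaussians of variance $a^2/d^3$. Put $F=\Xi\psi$, and let $\pi_\Xi$ be the law of $(U,F(U))$ for $U\sim\pi_d$.

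*Regularity.* On every great circle, $F$ is a trigonometric polynomial of degree at most $j$. By Bernstein's inequality, its geodesic Lipschitz constant is at most $\sup\|F\|/a$. In particular, $\sup\|F\|$ is at most twice the maximum of $\|F\|$ over an angular $1/(2j)$-net. Such a net has $O(j)^{d+1}$ points, and $\mathbb P(\|F(u)\|>2a)\le e^{-d^3/2}$ at each of them.

The event $\mathcal A=\{\sup\|F\|\le4a\}$ therefore has probability at least $1-e^{-d^3/4}$. On $\mathcal A$, the embedding $u\mapsto(u,F(u))$ is $\sqrt{17}$-Lipschitz. This gives the stated log-Sobolev and entropy bounds.

*Estimation error.* Fix $t\in[1/2,1]$, so that $r\ge1$. Write the rescaled query as $(Y',Y'')=(U,F(U))+\sqrt r\,\varepsilon$. We now let $G^*$ denote the second block of the true denoiser. Let $G$ be the second block of the denoiser of $T$, projected onto the ball of radius $4a$. On $\mathcal A$, this projection cannot increase the error. All expectations below include $\Xi$.

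Let $U_1,\dots,U_n$ be the first blocks of the prompt. Let $\Pi$ project onto the orthogonal complement of $\psi(U_1),\dots,\psi(U_n)$. Define
$$
b=\mathbb E[\psi(U)\mid Y'],\qquad\zeta=\Xi\Pi b,\qquad\eta=\mathbb E\|\Pi b\|^2.
$$
By (10), $\mathbb E\,bb^\top\succeq\kappa_j(r)I/\ell$. The projection $\Pi$ is independent of $b$ and has rank at least $\ell/2$, so $\eta\ge\kappa_j(r)/2$. Since $\zeta$ is a function of the query, the prompt and $\Xi$,
$$
\mathbb E\langle G^*,\zeta\rangle=\mathbb E\langle F(U),\zeta\rangle=a^2\eta=\mathbb E\|\zeta\|^2.
$$

Condition on the prompt, $U$ and $Y'$. The matrix $\Xi(I-\Pi)$ is then known, and $\Xi\Pi$ remains centered Gaussian with independent rows. Each coordinate of $\zeta$ has covariance at most $a^2\|\Pi b\|/d^3$ in absolute value with the corresponding coordinate of $Y''$. That coordinate has variance at least one. Gaussian regression gives
$$
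\mathbb E\big\|\mathbb E[\zeta\mid\hat\rho,U,Y',Y'']\big\|^2\le a^4\eta/d^3.
$$
Therefore $|\mathbb E\langle G,\zeta\rangle|\le4a^3d^{-3/2}\sqrt\eta\le4\sqrt\eta$. By the Cauchy–Schwarz inequality,
$$
\big(\mathbb E\|G-G^*\|^2\big)^{1/2}\ge a\sqrt\eta-4/a.
$$
We have $\kappa_j(r)\ge e^{-O(j)}$. For small $c_1$ and large $d$, the expected squared error is thus at least $d^{3/4}$. By a fourth moment bound, $\mathcal A^c$ contributes only $O(a^2e^{-d^3/8})$. After integrating over $t\in[1/2,1]$, we find some $\Xi\in\mathcal A$ with $\mathcal E_n(T,\pi_\Xi)\ge\sqrt d$. ∎

## C Auxiliary Lemmas

The following results are known. We include short proofs or precise references.

**Lemma 5 (Covering bound, [2, Appendix B.4]).** *Every probability measure $\nu$ on $\mathcal M$ satisfies $\int\|\gamma_x\|_\nu^2\,d\nu(x)\le e^H$.*

*Proof.* Completing the square gives
$$
\int\gamma_x^2/\gamma_{x'}\,dy=e^{\|x-x'\|^2/s}.\tag{11}
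$$
Partition $\mathcal M$ into at most $e^{H-1}$ cells of diameter at most $\sqrt s$. For a cell $A$ of positive mass, let $\nu_A$ be the conditional law. Then $p_\nu\ge\nu(A)p_{\nu_A}$ and $1/p_{\nu_A}\le\int\gamma_{x'}^{-1}d\nu_A(x')$. By (11), the cell contributes at most $e$. ∎

**Lemma 6 (Hypercontractivity, see [14]).** *If $\pi$ satisfies $\mathrm{LSI}(L)$ and $\theta=L/(L+s)$, then $P$ and $P^*$ are contractions from $L^{1+a\theta}$ to $L^{1+a}$ for every $a>0$.*

*Proof.* By positivity and density, it suffices to treat a function $g$ equal to a positive constant plus a nonnegative smooth function of compact support. For $0\le r\le s$, put $g_r(y)=\mathbb E\,g(y+\sqrt{s-r}\,\varepsilon)$ and $q=1+aL/(L+r)$. With all integrals taken against $\pi^{(r)}$, the heat equation gives
$$
\Big(\int g_r^q\Big)\frac{d}{dr}\log\|g_r\|_q=\frac{q'}{q^2}\operatorname{Ent}(g_r^q)+\frac{q-1}2\int g_r^{q-2}\|\nabla g_r\|^2.
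$$
Here $q'=-(q-1)/(L+r)$, and $\pi^{(r)}$ satisfies $\mathrm{LSI}(L+r)$ [23]. Applying this inequality to $g_r^{q/2}$ shows that the right side is nonnegative. Comparing $r=0$ with $r=s$ proves the claim for $P^*$. By duality, $P$ is a contraction from $L^{1+1/a}$ to $L^{1+1/(a\theta)}$ for every $a>0$, which is the claim for $P$. ∎

**Lemma 7 (Relative de Bruijn identity, [24]).** *Let $\rho,\nu$ be compactly supported probability measures, and put $\mathcal K(r)=\mathrm{KL}(\rho^{(r)}\|\nu^{(r)})$. For $r>0$,*
$$
\mathcal K'(r)=-\frac12\int\Big\|\nabla\log\frac{d\rho^{(r)}}{d\nu^{(r)}}\Big\|^2d\rho^{(r)}.
$$
*Consequently, for $x\sim\rho$,*
$$
\int_\delta^1\beta(t)\,\mathbb E\|S_\nu(x(t),t)-S_\rho(x(t),t)\|^2dt=2\big(\mathcal K(s)-\mathcal K(s(1))\big).
$$

*Proof.* Differentiate using the heat equation and integrate by parts. This is justified because the logarithm of the density ratio has bounded gradient and both densities have Gaussian tails. For the second identity, substitute $r=s(t)$ and use $s'(t)=\beta(t)/\alpha^2(t)$. ∎

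Inequality (1) follows because $\beta\ge0.1$ and $1-\delta\ge1/2$.

**Lemma 8 (Symmetrization and contraction).** *If $R_1,\dots,R_N$ are independent square-integrable random vectors in a separable Hilbert space, then*
$$
\mathbb E\sup_{\|v\|\le1}\Big|\sum_i\big(|\langle v,R_i\rangle|-\mathbb E|\langle v,R_i\rangle|\big)\Big|^2\le16\sum_i\mathbb E\|R_i\|^2.
$$

*Proof.* Symmetrization and the contraction principle [22, Lemma 6.3 and Theorem 4.12] each cost a factor of four. They bound the left side by $16\,\mathbb E\|\sum_i\zeta_iR_i\|^2$, where the $\zeta_i$ are independent random signs. This equals the right side. ∎
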